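# Characteristic Samples of Flat Trees: One String per Assignment

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Tellier introduced classes of categorial grammars that generate some non-regular languages, and proved that each of their members can be rebuilt by unification from flat trees, hence from strings. Her proof rests on Kanazawa's convergence theorem for the Buszkowski-Penn algorithm. We derive her theorem from the definitions in a few lines, by choosing one witness string for each lexical assignment. This also bounds the number of examples needed. We then show that the theorem still holds when only most general unifiers are allowed.*

RÉSUMÉ. *Nous démontrons directement le théorème de Tellier sur les échantillons caractéristiques d'arbres plats, en choisissant un mot témoin par entrée lexicale. Nous bornons ainsi le nombre d'exemples nécessaires, puis traitons le cas des unificateurs les plus généraux.*

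KEYWORDS: *categorial grammars, characteristic samples, unification, learning from strings.*

MOTS-CLÉS : *grammaires catégorielles, échantillons caractéristiques, unification, apprentissage à partir de textes.*

## 1. Introduction

The algorithm of (Buszkowski *et al.*, 1990) infers categorial grammars from trees. When only strings are given, one can try every tree over every string (Kanazawa, 1998), but these trees are exponentially many. Continuing (Tellier, 2005), the paper (Tellier, 2006) defines classes for which one flat tree per sample string is enough. Its main learning result, Theorem 7, states that each grammar of these classes is a substitution instance of the general form of a set of flat trees that it generates.

The proof given there applies a theorem of (Kanazawa, 1998): a $k$-valued grammar in reduced form eventually belongs to the output of the algorithm, on any enumeration of its trees. All the difficulty lies in that theorem. The standard route to it uses most general unifiers to place some output below the target in an ordering of grammars. It then shows that only finitely many grammars lie below the target, and waits until the data have excluded the smaller ones. A similar development for rigid Lambek grammars is found in (Bonato *et al.*, 2013). We know of no other proof of Tellier's theorem.

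None of these steps is needed. Deleting one assignment from a reduced regular grammar loses a string, and the strings lost in this way, one per assignment, already form the required sample.

The surrounding ideas are classical. Reading a substitution off a parse is due to (Buszkowski *et al.*, 1990). Its counterpart for automata says that an automaton is a quotient of the maximal canonical automaton of a structurally complete sample (Dupont *et al.*, 1994). Separating a language from smaller ones by finitely many strings goes back to (Angluin, 1980). Our contribution is the observation that single deletions are the only smaller grammars to consider, because their witnesses force structural completeness however they are parsed.

Section 2 gives the definitions, and Section 3 gives the whole proof. Section 4 is a complement, not needed for that proof: it treats most general unifiers and draws the consequence for learning.

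## 2. Categorial Grammars and Flat Structures

The notions of this section are those of (Tellier, 2006), apart from the word "run".

### 2.1. *Grammars and Substitutions*

**Definition 1 (Categorial Grammars and their Languages)** Fix a finite alphabet $\Sigma$. The *basic categories* are a constant $S$ and countably many variables. *Categories* are built from them with the operators $A/B$ and $B\backslash A$. An *assignment* is a pair $\langle a,A\rangle$ of a letter and a category, and a *grammar* $K$ is a finite set of assignments.

A *parse* in $K$ is a binary tree whose leaves are assignments of $K$, whose root has category $S$, and whose internal nodes follow the rules
$$FA:\ A/B\ \ B\to A,\qquad\qquad BA:\ B\ \ B\backslash A\to A.$$
Erasing the categories from the parses, while keeping letters and rule names, gives the *structured language* $FL(K)$. Reading their leaves gives the string language $L(K)$.

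The grammar is *$k$-valued* if no letter has more than $k$ categories. It is *$FA$-regular* if each assigned category is $A$ or $A/B$, with $A$ and $B$ basic.

**Definition 2 (Substitutions and Reduced Form)** A *substitution* $\theta$ replaces variables by categories and fixes $S$. It is *faithful* to $K$ if it is injective on the assignments of $K$. We write $H\sqsubseteq K$ if $\theta(H)\subseteq K$ for some $\theta$ faithful to $H$. The grammar $K$ is *reduced* if every $H\sqsubseteq K$ with $FL(H)=FL(K)$ equals $K$ up to a renaming of variables.

As in Definition 10 of (Tellier, 2006), $\theta$ is *unifying* for $K$ if no letter has more categories in $\theta(K)$ than in $K$.

Every substitution meets this last condition. The term also has two narrower meanings, and we prove the theorem for these too (Remark 1 and Theorem 2).

**Definition 3 (Tellier's Classes)** $\mathcal G^{Sub}_{k,FA}$ is the class of grammars $\sigma(R)$, where $R$ is $k$-valued, $FA$-regular and reduced, and $\sigma$ is unifying for $R$. The class $\mathcal G^{Sub}_{k,BA}$ is defined in the same way, with $B\backslash A$ in place of $A/B$ in the definition of regularity.

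Reversing strings and trees, while exchanging $A/B$ with $B\backslash A$ and $FA$ with $BA$, exchanges the two classes. So we only write proofs for $FA$.

### 2.2. *Flat Trees and Runs*

**Definition 4 (Flat Trees, Runs, General Form)** The right-branching *flat tree* of a nonempty string is given by $t(a)=a$ and $t(aw)=FA(a,t(w))$. A *run* of $w=a_1\dots a_n$ is a sequence of assignments
$$\langle a_1,C_0/C_1\rangle,\ \dots,\ \langle a_{n-1},C_{n-2}/C_{n-1}\rangle,\ \langle a_n,C_{n-1}\rangle,\qquad\text{where } C_0=S.$$
It is a run *in $K$* if all its terms belong to $K$. The *generic run* of $w$ takes $C_i=x_{w,i}$ for $0<i<n$, with a different variable for each pair $(w,i)$. For a finite set $D=t(W)$ of flat trees, the *general form* $GF(D)$ is the set of assignments in the generic runs of the strings of $W$.

This is the usual general form written out for flat trees: the root receives $S$, and each argument node receives a new variable.

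**Property 1 (Runs and Parses)**

1) *$t(w)\in FL(K)$ if and only if $w$ has a run in $K$.*
2) *A substitution $\theta$ maps a run of $w$ in $K$ to a run of $w$ in $\theta(K)$.*
3) *If $K$ is $FA$-regular, then $FL(K)=t(L(K))$.*

**Proof 1 (Proof of Property 1)** A run is the sequence of leaves of a parse of shape $t(w)$, which gives 1. Item 2 follows from $\theta(S)=S$ and $\theta(A/B)=\theta(A)/\theta(B)$. For 3, no backslash occurs, so only $FA$ applies. The category of an internal node is a proper subcategory of an assigned one, hence basic. A left daughter has a non-basic category, so it is a leaf. □

## 3. Characteristic Samples from Witness Strings

**Theorem 1 (Theorem 7 of (Tellier, 2006), with a Bound)** *Let $k\ge1$ and $G\in\mathcal G^{Sub}_{k,FA}$. There are a set $D\subseteq FL(G)$ of right-branching flat $FA$ trees and a unifying substitution $\tau$ for $GF(D)$ such that $G=\tau(GF(D))$. One can take $|D|\le k|\Sigma|$. The same holds for $\mathcal G^{Sub}_{k,BA}$, with left-branching flat $BA$ trees.*

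**Proof 2 (Proof of Theorem 1)** Write $G=\sigma(R)$ as in Definition 3. For each assignment $e\in R$, the identity substitution gives $R-\{e\}\sqsubseteq R$. Since $R$ is reduced, $FL(R-\{e\})\subsetneq FL(R)$. By Property 1, some string $w_e$ has a run in $R$ but none in $R-\{e\}$. Thus *every run of $w_e$ in $R$ contains $e$*.

Let $W=\{w_e\mid e\in R\}$ and $D=t(W)$, so that $|D|\le|R|\le k|\Sigma|$. Choose one run in $R$ for each $w\in W$, and let $\rho$ send $x_{w,i}$ to the category $C_i$ of that run. Then $\rho(GF(D))$ is the set of assignments in the chosen runs. It is included in $R$, and it contains each $e\in R$ because the run of $w_e$ does. So $\rho(GF(D))=R$.

Hence $\tau=\sigma\circ\rho$, which is unifying, satisfies $\tau(GF(D))=G$. It maps the generic runs to runs in $G$, so $D\subseteq FL(G)$. □

**Remark 1 (Substitutions that Really Identify Assignments)** Informally, (Tellier, 2006) also takes "unifying" to mean "not faithful, or else the identity", grammars being taken up to renaming. If $\sigma$ is unifying in this sense, $\tau$ can be chosen so too, at the cost of at most one more string.

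- If $W\ne L(R)$, add another string of $L(R)$ to $W$. Its generic run enlarges $GF(D)$, while $\rho(GF(D))$ remains $R$. So $\rho$ is not faithful, and neither is $\tau$.
- If $W=L(R)$, then $FL(GF(D))=FL(R)$ by Property 1. If $\rho$ is not faithful, neither is $\tau$. Otherwise $GF(D)\sqsubseteq R$, so $GF(D)$ is $R$ up to renaming, and $\sigma$ itself serves as $\tau$.

**Example 1** Tellier's grammar for $\{a^nb^n\mid n\geq 1\}$ is $G=\sigma(R)$, where
$$R=\{\langle a,S/p\rangle,\ \langle a,p/q\rangle,\ \langle b,p\rangle,\ \langle b,q/r\rangle,\ \langle b,r\rangle\},\qquad\sigma(p)=q/r.$$
The string $ab$ is a witness for $\langle b,p\rangle$, and $aabb$ is a witness for the other four assignments. The proof returns her sample $\{t(ab),t(aabb)\}$.

**Example 2** It would not be enough to know that each assignment lies on some run. This is true of $\{\langle a,S/p\rangle,\langle a,S/q\rangle,\langle b,p\rangle,\langle b,q\rangle\}$. But the only string is $ab$, so a general form has at most two assignments and cannot be mapped onto four. Witnesses avoid this difficulty, since two assignments with the same witness lie on the same chosen run.

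## 4. Learning with Most General Unifiers

### 4.1. *A Sharper Form of the Theorem*

An implementation does not try all substitutions, but only the following ones.

**Definition 5 (Most General Unifiers)** Let $E$ be a set of pairs of assignments of $K$. A substitution *unifies* $E$ if it gives the same image to the two members of each pair. A unifier $\lambda$ of $E$ is *most general* if every unifier of $E$ agrees with some $\theta\circ\lambda$ on the variables of $K$. We call $\lambda$ an *mgu for $K$* if it is a most general unifier of some such $E$.

**Example 3** For $R=\{\langle a,S/p\rangle,\langle b,S/p\rangle,\langle c,p\rangle,\langle d,p\rangle\}$, the strings $ac$ and $bd$ provide all the witnesses. Their general form has one category per letter, so no mgu merges its two variables. The string $ad$ supplies the missing link.

So the sample must now also show which assignments follow one another. The description of runs by consecutive pairs comes from local languages, used for inference in (García *et al.*, 1987). Spanning forests are used to count characteristic examples, for a different learner, in (Kuriyama, 2026).

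**Theorem 2 (Flat Samples for Most General Unifiers)** *Let $R$ be $FA$-regular and reduced, let $\sigma$ be an mgu for $R$, and let $G=\sigma(R)$. There are a set $D\subseteq FL(G)$ of at most $2|R|$ flat trees and an mgu $\tau$ for $GF(D)$ such that $G=\tau(GF(D))$.*

**Proof 3 (Proof of Theorem 2)**

*The sample.* Fix a run $r(w)$ in $R$ for every $w\in L(R)$. Form a graph with a vertex $s$ and two vertices $e^-,e^+$ for each $e\in R$. A string with $r(w)=e_1,\dots,e_n$ contributes the edges $\{s,e_1^-\}$ and $\{e_i^+,e_{i+1}^-\}$ for $1\le i<n$. Take a spanning tree of each component. This forest has at most $2|R|$ edges. Let $W$ consist of one contributing string for each of them, and let $D=t(W)$.

*The unifier.* Define $\rho$ from the runs $r(w)$, $w\in W$, as in Proof 2. It maps variables to basic categories. Let $E_0$ be the set of pairs of assignments of $GF(D)$ having the same image under $\rho$. The members of such a pair have the same letter and the same shape, so unifying $E_0$ amounts to imposing equalities between basic categories.

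Let $\mu$ map each resulting equivalence class to one of its members, namely $S$ for the class of $S$. Every unifier $\nu$ of $E_0$ satisfies $\nu=\nu\circ\mu$. So $\mu$ is most general, and $\rho=\rho\circ\mu$. The $FA$-regular grammar $H=\mu(GF(D))$ therefore consists of exactly one assignment $h(e)$ for each $e\in\rho(GF(D))$, with $\rho(h(e))=e$. Hence $H\sqsubseteq R$ and $L(H)\subseteq L(R)$.

*The grammar $H$ is a renaming of $R$.* A non-isolated vertex $e^\pm$ meets an edge of the forest, so $h(e)$ is defined. When $h(e)$ has category $A$ or $A/B$, label $e^-$ by $A$, and in the second case label $e^+$ by $B$. Label $s$ by $S$. For $w\in L(R)$, the sequence $h(r(w))$ is a run exactly when each edge contributed by $w$ joins equal labels.

This is so for $w\in W$, where $h(r(w))$ is the image of the generic run under $\mu$. The labels are thus constant along the forest, hence on each component of the graph. So $h(r(w))$ is a run for every $w\in L(R)$, and $FL(H)=FL(R)$. As $R$ is reduced, $H$ is a renaming of $R$. After composing $\mu$ with a renaming, which keeps it most general, we have $\mu(GF(D))=R$.

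*Composition.* Let $\sigma$ be most general for $E$. Replace the members of each pair of $E$ by preimages under $\mu$, obtaining a set $E_1$. Then $\tau=\sigma\circ\mu$ unifies $E_0\cup E_1$. Any unifier $\nu$ of this set agrees with some $\theta\circ\mu$ on the variables of $GF(D)$. This $\theta$ unifies $E$, so it agrees with some $\theta'\circ\sigma$ on the variables of $R$. Thus $\nu$ agrees with $\theta'\circ\tau$ on the variables of $GF(D)$, and $\tau$ is an mgu. Finally $\tau(GF(D))=G$, and $D\subseteq FL(G)$ by Property 1. □

### 4.2. *Learning from Strings*

Let $BP_k(D)$ be the set of $k$-valued images of $GF(D)$ under mgus. Let $\mathcal C_k$ be the class of Definition 3 with $\sigma$ required to be an mgu. In first-order unification, it is decidable whether a finite set of pairs has a unifier, and a most general one is then computable and unique up to renaming (Robinson, 1965). So, up to renaming, $BP_k(D)$ is finite and computable. The class $\mathcal C_k$ is finite too, because $|R|\le k|\Sigma|$.

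Finiteness already implies learnability. Theorem 2 adds that small sets of flat trees supply all the hypotheses needed.

**Corollary 1** *There is an algorithm which, on any enumeration of $L(G)$ with $G\in\mathcal C_k$, converges to a grammar of $\mathcal C_k$ generating $L(G)$. It takes its hypotheses from the sets $BP_k(t(W))$, where $W$ consists of at most $2k|\Sigma|$ input strings.*

**Proof 4 (Proof of Corollary 1)** Fix a list of $\mathcal C_k$ up to renaming. After $n$ strings, call a member of the list a candidate if it generates them all and belongs to one of the sets $BP_k(t(W))$. Output the first candidate among those with the fewest strings of length at most $n$; this is a variant of Kanazawa's bounded inclusion test.

Each of the two conditions for being a candidate changes at most once as $n$ grows, so the set of candidates stabilizes. By Theorem 2 it then contains $G$, and all its members generate supersets of $L(G)$. For large $n$, those with the fewest strings are exactly those generating $L(G)$. □

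We use subsets of the input, whereas Algorithm 1 of (Tellier, 2006) uses initial segments, which can miss $G$. In Example 1, the string $aaabbb$ belongs to $L(G)$ but has no run in $G$. If it comes first, it has a run in every grammar built from a nonempty initial segment. This does not affect her Theorem 7.

## 5. Conclusion

Tellier's theorem follows from one property of reduced regular grammars: each assignment is indispensable to some string. It needs neither unification theory nor a convergence argument, and $k|\Sigma|$ examples suffice. When only most general unifiers are allowed, $2k|\Sigma|$ examples suffice.

These bounds concern the number of examples. We make no claim about their length, or about the cost of searching for the right substitution.
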